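\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\uq}{\underline{q}}

\title{Valid $p$-values at every node of a greedy regression tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stopping rules for CART based on node-wise tests treat each node as a fresh sample, although the node was selected using the responses. We show that this is often justified, in finite samples and for every response distribution. With independent covariates, the usual permutation $p$-value is valid at any depth unless the split reverses the direction of an ancestor's split on the same covariate. Reversals can drive the Type I error to one. We give an explicit correction for them, whose order for a single reversal is optimal up to logarithms, and extend it to dependent covariates. The result is a stopping rule for ordinary CART that controls the probability of any false split, whatever signal is present elsewhere. If only increasing splits are allowed and the covariates are positively dependent, selection requires no correction, and testing every node at a fixed level controls the false discovery rate. For one covariate and Gaussian errors, the fixed-level tree also attains the minimax rate $k\ln\ln(16n/k)$ for monotone signals with $k$ steps, which isotonic regression does not.
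\end{abstract}

\section{Introduction}

The size of a regression tree can be chosen without hold-out data by attaching a $p$-value to each split and keeping the significant ones, see e.g.~\cite{hothorn,shih}. Engler, Lindholm, Lindskog and Nazar \cite{engler} develop this idea for $L^2$ CART \cite{breiman}. They treat the best split of a node as a change point test, apply a Bonferroni bound over the covariates, and stop when the sum of the $p$-values exceeds a level $\delta$. Two questions decide whether such a rule does what it is meant to do:
\begin{enumerate}[(i)]
\item Does it control the Type I error of the whole tree?
\item Does the selected tree predict well? In particular, can it replace isotonic regression \cite{wuthrich} for auto-calibrating a black-box predictor?
\end{enumerate}
The theory in \cite{engler} concerns a single node, and its authors point out the obstacle to going further. A node below the root is chosen by looking at the responses, so the responses inside it are dependent in a way that is hard to describe. The finite-sample theorem for conditional inference trees in \cite{milletich} is likewise restricted to a fixed node.

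The established remedy is to compute the null distribution conditionally on the selection. For CART this is done in \cite{neufeld} for Gaussian responses, and in \cite{nakamura} for binary responses, using a Markov chain on the outcome vectors that reproduce the selected path. Both give guarantees for one node at a time. In \cite{fithian}, conditional sampling gives error control along a path of models, including a nonparametric change point path. In all these methods the reference distribution depends on the comparisons made at the earlier steps.

Concerning (i), the present paper shows that the conditional distribution need not be computed, because the effect of selection has a sign. Consider a node without signal, and rearrange its observations. The winning split of an ancestor keeps its gain, since the whole node lies on one side of it. Only the losing splits are affected, and selection says that they were not too good. This makes a good split of the node in the same direction less likely. We make the argument exact by combining the FKG inequality \cite{fkg} with the correlation inequality for permutations of Johnson, Leader and Long \cite{jll}. Ordinary CART also compares splits in the opposite direction, and these act the other way. We remove them by comparing CART with auxiliary trees in which they do not compete.

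Concerning (ii), the benchmark is due to Gao, Han and Zhang \cite{gao}. For nondecreasing signals with $k\ge2$ steps they show that the minimax squared error is of order $\sigma^2k\ln\ln(16n/k)$, whereas that of isotonic regression is of order $\sigma^2k\ln(en/k)$. They attain the minimax rate by optimising over all partitions, with a penalty whose constant has to be sufficiently large. We show that greedy splitting with tests at any fixed level below $1/2$ attains it too.

\smallskip
{\bf Main contribution.}
Theorem~\ref{thm:cart} gives finite-sample, distribution-free $p$-values for all splits of an ordinary CART tree, and a stopping rule that controls the probability of any false split. It uses only the usual permutation test in each node. Proposition~\ref{prop:reversal} shows that its correction for reversals is needed. Theorem~\ref{thm:increasing} gives conditional validity and false discovery rate control for trees with increasing splits, and Theorem~\ref{thm:oracle} gives the oracle inequality.

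\smallskip
{\bf Organisation of the paper.}
Section~\ref{sec:trees} defines the trees and tests and answers (i). Section~\ref{sec:iso} answers (ii) for a single covariate. All proofs are in the appendix.

\section{Regression trees and node-wise tests}\label{sec:trees}

Let $(Y^{(i)},X^{(i)})$, $i=1,\dots,n$, be independent copies of $(Y,X)\in\R\times\R^d$. Nodes are labelled by binary words $v$, and $|v|$ is the depth. Node $v$ has a box $\mathbb{A}_v\subseteq\R^d$, an index set $I_v=\{i:X^{(i)}\in\mathbb{A}_v\}$ and a size $n_v=|I_v|$. A \emph{cut} of $v$ is a covariate $j$ together with a threshold halfway between two consecutive distinct values of that covariate in the node. In this section the cuts may be restricted by a minimal leaf size and a maximal depth.

A \emph{type} $\tau=(j,\pm)$ is a covariate and a direction. The \emph{gain} of a cut on covariate $j$, used with type $(j,\pm)$, is
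\[
\pm\Big(\frac{n_{\rm left}\,n_{\rm right}}{n_v}\Big)^{1/2}\big(\overline Y_{\rm right}-\overline Y_{\rm left}\big).
\]
Its square is the reduction in $L^2$ loss. Let $G_{v,\tau}$ be the largest gain of type $\tau$ in node $v$. Given a set $\calS$ of permitted types, the greedy tree splits each node according to the largest gain, until no cuts remain. Ties are broken by a fixed order of the types and then by the smallest threshold. The type used at $v$ is denoted $\tau(v)$. \emph{Ordinary CART} permits all $2d$ types, and \emph{increasing CART} permits the $d$ types $(j,+)$. A subtree always contains the root, and $|T|$ is the number of leaves of $T$.

Let $p_{v,\tau}$ be the fraction of the $n_v!$ permutations of the responses in node $v$ for which the recomputed $G_{v,\tau}$ is at least the observed one. The $p$-value of the split is
\begin{align}\label{eq:p}
p_v:=|\calS|\,p_{v,\tau(v)}.
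\end{align}
These quantities are $\infty$ if the node or the relevant cuts do not exist. Since the total sum of squares is invariant under permutations, \eqref{eq:p} is the permutation counterpart of the Bonferroni $p$-value in \cite{engler}. It takes no account of how the node was found.

\subsection{Null nodes and conflicting splits}

Fix a version $\kappa(x,\cdot)$ of the conditional distribution of $Y$ given $X=x$.

\begin{definition}[Null node]
A node $v$ is null if $\kappa(x,\cdot)$ is the same for all $x\in\mathbb{A}_v$. A split of a null node is a false split.
\end{definition}

Nothing is assumed about this common distribution, or about $\kappa$ outside the node. As always with permutation tests, the hypothesis concerns the whole conditional distribution and not only its mean.

Partition the covariates into mutually independent \emph{blocks}. This is always possible, since one block may contain all of them. Call a block \emph{positive} if it has a density $f$, with respect to a product of $\sigma$-finite measures, such that
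\begin{align}\label{eq:mtp}
f(x)f(x')\le f(x\wedge x')f(x\vee x')\quad\text{for all }x,x'.
\end{align}
This is the MTP$_2$ condition \cite{karlin}. Any single covariate satisfies it, and so does a normal vector with a common pairwise correlation in $[0,1)$.

\begin{definition}[Conflict]
Two distinct types conflict if their covariates belong to the same block, except when the block is positive and the two directions agree.
\end{definition}

For independent covariates, the only conflicts are \emph{reversals}: the same covariate used in opposite directions. If nothing is known about the covariates, we use one block and let all distinct types conflict. Put
\begin{align}\label{eq:C}
C_v:=\prod_{w}d\,n_w(|w|+2)^2,
\end{align}
where $w$ runs over the ancestors of $v$ whose type conflicts with $\tau(v)$. Thus $C_v=1$ exactly when there is no such ancestor.

\subsection{A stopping rule for ordinary CART}

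\begin{theorem}\label{thm:cart}
Consider the greedy tree with any set of permitted types, for instance ordinary CART.
\begin{enumerate}[(a)]
\item For every label $v$ and every $u>0$,
\[
\P(v\text{ is null},\ C_v=1,\ p_v\le u)\le u,\qquad
\P(v\text{ is null},\ 2C_vp_v\le u)\le u.
\]
\item Let $\widetilde p_v:=2C_v(n/n_v)p_v$ and $\delta\in(0,1)$. With probability at least $1-\delta$, there is no false split in any subtree whose splits all satisfy $\widetilde p_v\le\delta$.
\end{enumerate}
\end{theorem}

By (b), the summation rule of \cite{engler}, applied to $\widetilde p_v$ along any sequence of nested subtrees, makes a false split with probability at most $\delta$. The sequence may depend on the data, as it does in cost-complexity pruning. The sum may even be replaced by the maximum.

The factor $n/n_v$ shares the level between disjoint nodes, as in the hierarchical tests of Meinshausen \cite{meinshausen} for a fixed tree. The cost of selection is the factor $2C_v$. For independent covariates and a split that is not a reversal, this cost does not grow with $n$, $d$ or the depth. A union bound over the possible paths would instead charge a factor of order $dn_w$ for every ancestor $w$. For a reversal, a charge of nearly this size cannot be avoided.

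\begin{proposition}\label{prop:reversal}
Let $d=1$, let $X$ be uniform on $(0,1)$, and let $Y$ given $X$ be Bernoulli with mean $n^{-1}(\ln n)^2\one_{\{X\le1/2\}}$. In ordinary CART, the left child $v$ of the root is null with probability tending to one, $n_v/n\to1/2$ in probability, and
\[
p_{\rm root}=O_{\P}(1/\ln n),\qquad p_v=O_{\P}\big((\ln n)^3/n\big).
\]
\end{proposition}

The tree consisting of these two splits contains a false split, and yet the sum of its $p$-values tends to zero. Theorem~\ref{thm:cart}(b) therefore fails if the factor for one reversal, here $4n$, is replaced by anything of order $o(n/(\ln n)^3)$.

\subsection{Trees with increasing splits}

Suppose that the direction of each effect is prescribed, as is natural when the covariate is a risk score. After changes of sign, this leads to increasing CART. If $X$ satisfies \eqref{eq:mtp} there are no conflicts, and more can be said.

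The \emph{record} of a node consists of its box, index set, cut, type, gain and $p$-value. Let $\calF_v$ be generated by the records of all nodes other than $v$ and its descendants. It determines $\mathbb{A}_v$ and $I_v$. Let $T_\alpha$ be the largest subtree whose splits all satisfy $p_v\le\alpha$. A \emph{first null node} is a null node with no null ancestor.

\begin{theorem}\label{thm:increasing}
Consider increasing CART, and suppose that $X$ satisfies \eqref{eq:mtp}, as it does if the covariates are independent.
\begin{enumerate}[(a)]
\item On the event that $v$ is null, $\P(p_v\le u\mid\calF_v)\le u$ for every $u>0$.
\item For $\alpha<1/2$, the expected proportion of false splits among the splits of $T_\alpha$ (with $0/0=0$) is at most $\alpha/(1-2\alpha)$.
\item The tree $T_{\delta/|T_\delta|}$ contains a false split with probability at most $\delta$.
\item Let $K$ be the number of first null nodes in $T_\delta$, and let $V$ be the number of false splits in any subtree with $\sum_vp_v\le\delta$. Then
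\[
\P(V\ge r\mid K)\le\binom{K+2r-2}{r}\frac{\delta^r}{r!},\qquad r\ge1.
\]
\end{enumerate}
\end{theorem}

Part (b) is a guarantee for the whole tree under plain node-by-node testing. Local levels are known to control a false discovery rate in multiscale segmentation \cite{li}, which is not a greedy method. Part (d) concerns the summation rule without any weights, and shows that its number of false splits is at most of order $1+(\delta K)^{1/2}$.

The proofs of Theorems~\ref{thm:cart} and \ref{thm:increasing} use only two properties of the gain. It is determined by the sizes and response sums of the two children, and it is monotone in the right-hand sum when the total is fixed. Both theorems therefore also hold for the signed root of the reduction in Poisson, gamma or binomial deviance.

\section{Relation to isotonic regression}\label{sec:iso}

For auto-calibration, the single covariate is the output of a black-box predictor, which we take to be fitted on other data. Condition on its values, assumed distinct, and sort the observations accordingly. In this section $Y$ denotes the vector of responses, and
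\[
Y=\mu+\sigma Z,\qquad Z\sim N(0,I_n),
\]
where $\mu\in\R^n$ is arbitrary and $\sigma$ is known. We use increasing CART with all cuts allowed. A node is null if $\mu$ is constant on it. We now let $p_v$ be the probability that the largest gain computed from $n_v$ independent $N(0,\sigma^2)$ variables is at least the observed gain. The trees $T_\alpha$ are defined as before, and a tree is identified with its vector of fitted leaf means.

Let $\rho_k(\mu)$ be the squared Euclidean distance from $\mu$ to the set of nondecreasing vectors with at most $k$ distinct values.

\begin{theorem}\label{thm:oracle}
In this setting all conclusions of Theorem~\ref{thm:increasing} hold. Moreover, for each $\alpha\in(0,1/2)$ there is a constant $C$, depending only on $\alpha$, such that the following bounds hold for all $n$ and all $\mu\in\R^n$.
\begin{enumerate}[(a)]
\item $\displaystyle \E\|T_\alpha-\mu\|^2\le C\min_{1\le k\le n}\big\{\rho_k(\mu)+\sigma^2k\ln\ln(16n/k)\big\}$.
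\item Any tree $T$ with $T_{\alpha/|T_\alpha|}\subseteq T\subseteq T_\alpha$ satisfies
\[
\E\|T-\mu\|^2\le C\min_{1\le k\le n}\big\{\rho_k(\mu)+\sigma^2k\ln\big(k\ln(16n)\big)\big\}.
\]
\end{enumerate}
\end{theorem}

By the lower bound in \cite{gao}, the rate in (a) is minimax for every $2\le k\le n$. The same tree thus controls the false discovery rate and estimates at the optimal rate, without knowledge of $k$. Part (b) covers the tree in Theorem~\ref{thm:increasing}(c). It also covers the summation rule with $\delta=\alpha$ along the sequence $(T_a)_{a\ge0}$, because the $p$-values of $T_{\alpha/|T_\alpha|}$ sum to at most $\alpha$. For fixed $k$, all three trees have risk $O(\ln\ln n)$ on monotone signals with $k$ steps, against order $\ln n$ for isotonic regression.

The advantage concerns signals that are close to step functions. For smooth increasing signals, the bound in (a) exceeds the rate of isotonic regression by a factor $(\ln\ln n)^{2/3}$. The proof does not give a useful numerical value of $C$, and, unlike the results in \cite{gao}, it needs Gaussian errors.

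\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:cart}}

Fix $\tau\in\calS$, and let $\calS_\tau$ be the set of permitted types that do not conflict with $\tau$. A \emph{$\tau$-compatible tree} is grown as follows. Each label carries auxiliary random variables, independent of the data and of those of the other labels. They decide whether the node is \emph{forced}. A forced node uses a cut drawn uniformly, by means of these variables, from all its cuts; its record consists of its box, index set and cut. Every other node is split greedily using the types in $\calS_\tau$. Lemma~\ref{lem:compatible} below shows that in such a tree $p_{v,\tau}$ is valid conditionally on the rest of the tree.

\begin{proof}[Proof of Theorem \ref{thm:cart}]
Primes refer to a $\tau$-compatible tree grown on the same data. First let no node be forced. If $\tau(v)=\tau$ and $C_v=1$, then the winning split at each ancestor of $v$ also wins among the types in $\calS_\tau$. The two trees therefore have the same path to $v$. By Lemma~\ref{lem:compatible},
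\begin{multline*}
\P(v\text{ null},\ \tau(v)=\tau,\ C_v=1,\ p_v\le u)\\
\le\P\big(v\text{ null in }T',\ p'_{v,\tau}\le u/|\calS|\big)\le u/|\calS|.
\end{multline*}
Summing over $\tau$ gives the first inequality in (a).

Next let each label $w$ be forced with probability $(|w|+2)^{-2}$. Let $C'_v$ be the product of $d\,n'_w(|w|+2)^2$ over the forced ancestors $w$ of $v$. Fix data for which $\tau(v)=\tau$. Consider the event that, among the ancestors of $v$, exactly those in \eqref{eq:C} are forced, and that each of them draws the cut used by the original tree. Node $w$ has at most $dn_w$ cuts, and $\prod_{h\ge0}(1-(h+2)^{-2})=1/2$. Given the data, the event therefore has probability at least $1/(2C_v)$. When it occurs, the paths to $v$ agree and $C'_v=C_v$.

Let $F_v$ and $F'_v$ be the events that $v$ is a first null node in the respective trees. The preceding bound and Lemma~\ref{lem:compatible} give
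\begin{align*}
\P(F_v,\ \tau(v)=\tau,\ \widetilde p_v\le\delta)
&\le\E\Big[2C'_v\one_{F'_v}\one\Big\{p'_{v,\tau}\le\frac{\delta n'_v}{2C'_v|\calS|n}\Big\}\Big]\\
&\le\frac{\delta}{|\calS|}\,\E\Big[\one_{F'_v}\frac{n'_v}{n}\Big].
\end{align*}
The first null nodes of $T'$ are disjoint, so $\sum_v\one_{F'_v}n'_v\le n$. Summing over $v$ and $\tau$, the probability that some first null node has $\widetilde p_v\le\delta$ is at most $\delta$. A subtree with a false split must split a first null node, which proves (b).

The same calculation for one label, with ``null'' in place of ``first null'' and without the weight $n_v/n$, gives the second inequality in (a).
\end{proof}

\begin{lemma}\label{lem:compatible}
In a $\tau$-compatible tree, include all auxiliary variables in $\calF_v$. On the event that $v$ is null, $\P(p_{v,\tau}\le u\mid\calF_v)\le u$ for every $u>0$.
\end{lemma}

Call a function on the symmetric group $\mathfrak S_m$ \emph{increasing} if it does not decrease when two entries $\pi(a)>\pi(a')$ with $a<a'$ are exchanged. Call it \emph{decreasing} if its negative is increasing.

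\begin{proof}
Reflecting all covariates preserves \eqref{eq:mtp}, so we may assume that $\tau=(j,+)$. The argument works for any fixed priority rule for ties. Condition on the auxiliary variables. Prescribe a path to $v$, that is, the index sets of its ancestors, the index set $I_v=I$, the covariate used by each forced ancestor and the type used by each other ancestor. Let $m=|I|$.

Let $N$ be the event that the prescribed partitions are cuts on the prescribed covariates, that the forced ancestors draw these cuts, and that the resulting box $\mathbb{A}_v$ is null. On $N$, let $E$ be the event that the prescribed split wins at every ancestor that is not forced. As the path varies, the events $N\cap E$ partition the event that $v$ is null.

Suppose first that the block containing $j$ is positive, and number its covariates $1,\dots,b$. A \emph{rearrangement} permutes the values of each of these covariates among the indices in $I$, separately for each covariate. Let $\calH$ be the $\sigma$-field of events invariant under all rearrangements. At each ancestor, $I$ lies within one of the two prescribed children. Hence $N\in\calH$, and on $N$ the following are $\calH$-measurable:
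\begin{itemize}
\item the boxes along the path, and the list of cuts of each ancestor with their child sizes;
\item the gains of the prescribed cuts, and of all cuts on other blocks;
\item the permutation distribution of each $G_{w,\tau'}$ along the path, including $w=v$, since it depends only on the responses in $w$ and on the sorted values of one covariate;
\item the records in all branches that leave the path.
\end{itemize}
Thus, on $N\cap E$, all variables generating $\calF_v$ agree with $\calH$-measurable ones. It suffices to prove that
\begin{align}\label{eq:goal}
\P(E,\ p_{v,\tau}\le u\mid\calH)\le u\,\P(E\mid\calH)\quad\text{on }N.
\end{align}

Relabel $I$ so that its responses are $y_1\le\dots\le y_m$. Let $x_{l,1}\le\dots\le x_{l,m}$ be the values of covariate $l$ in $I$. A tuple $(\pi_1,\dots,\pi_b)\in\mathfrak S_m^b$ describes the arrangement in which observation $i$ has the values $x_{l,\pi_l(i)}$. On $N$, every arrangement keeps these observations in the null box, so the conditional law of the responses given the covariates is unchanged by rearrangement. The product measure in \eqref{eq:mtp} is also invariant, and the other blocks are independent of this one. Given $\calH$, the arrangement is therefore distributed as that of a tuple drawn with probability proportional to
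\begin{align}\label{eq:weight}
\prod_{i=1}^mf\big(x_{1,\pi_1(i)},\dots,x_{b,\pi_b(i)}\big).
\end{align}
This remains true with ties, since each arrangement is described by the same number of tuples.

At an ancestor or at $v$, the gain of type $(l,+)$ with threshold $\xi$ is an increasing affine function of
\[
\sum_{i=1}^my_i\one\{x_{l,\pi_l(i)}>\xi\},
\]
with $\calH$-measurable coefficients. It is therefore an increasing function of $\pi_l$. The set $\calS_\tau$ contains no type $(l,-)$ from this block. The event $E$ imposes $\calH$-measurable upper bounds, strict or weak, on the competing gains. Hence $\one_E$ is decreasing in every $\pi_l$.

On the other hand, $\one\{p_{v,\tau}\le u\}$ is an increasing function of $\pi_j$. Its average over $\mathfrak S_m$ is at most $u$, by the definition of a permutation $p$-value. Lemma~\ref{lem:perm} now gives \eqref{eq:goal}.

If the block is not treated as positive, then $\tau$ is its only type in $\calS_\tau$. Let a rearrangement permute the whole block vectors within $I$, and sort these vectors by covariate $j$, breaking ties lexicographically. Given $\calH$, their arrangement is uniform. The same proof applies with $b=1$ and $f=1$.
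\end{proof}

\begin{lemma}\label{lem:perm}
Let $(\pi_1,\dots,\pi_b)$ have probabilities proportional to \eqref{eq:weight}, where $f$ satisfies \eqref{eq:mtp}. Let $g\ge0$ be decreasing in each $\pi_l$, and let $h$ be increasing on $\mathfrak S_m$. Then
\[
\E[g\,h(\pi_j)]\le\E[g]\,\frac1{m!}\sum_{\pi\in\mathfrak S_m}h(\pi).
\]
\end{lemma}

\begin{proof}
By \cite[Theorem 1]{jll}, increasing events, and hence increasing functions, of a uniform random permutation are nonnegatively correlated. It is therefore enough to show that $H(\pi):=\E[g\one\{\pi_j=\pi\}]$ is decreasing.

Fix $a<a'$. Divide $\mathfrak S_m^b$ into classes of $2^b$ tuples, obtained from each other by exchanging the entries at $a$ and $a'$ in some of the permutations. Within a class, identify a tuple with the set $S=\{l:\pi_l(a)<\pi_l(a')\}$. Each covariate has two values to distribute between $a$ and $a'$. Let $z_S$ be the point that takes the larger value for $l\in S$ and the smaller one otherwise. Within the class, \eqref{eq:weight} is a constant times
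\[
w(S):=f(z_S)f(z_{S^c}).
\]
Applying \eqref{eq:mtp} to both factors gives $w(S)w(S')\le w(S\cap S')w(S\cup S')$. Under weights with this property, the FKG inequality \cite{fkg} says that an increasing and a decreasing function of $S$ are nonpositively correlated. Now $g$ is decreasing in $S$, and $w(S)=w(S^c)$ shows that the sets containing $j$ carry half the weight. Therefore
\[
\sum_{S\ni j}w(S)g(S)\le\frac12\sum_Sw(S)g(S)\le\sum_{S\not\ni j}w(S)g(S).
\]
Let $\pi(a)>\pi(a')$, and let $\pi'$ be $\pi$ with these entries exchanged. Summing over the classes whose $j$th permutation lies in $\{\pi,\pi'\}$ gives $H(\pi')\le H(\pi)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reversal}}

\begin{proof}
Consider a node of size $m$ whose responses have empirical variance $\widehat\sigma^2$. Let $S_t$ be the centred partial sums of a random permutation of the responses, and put $\theta_t=t/(m-t)$. Then $M_t=S_t/(m-t)$ is a martingale with variance $\widehat\sigma^2\theta_t/(m-1)$, and the absolute gain at $t$ is $|M_t|(m/\theta_t)^{1/2}$. Apply Doob's inequality on each dyadic range of $\theta_t$. A split with gain $G>0$ is seen to satisfy
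\begin{align}\label{eq:doob}
p_v\le c\,\widehat\sigma^2\ln(2m)/G^2
\end{align}
for an absolute constant $c$.

Let $\varepsilon=(\ln n)^2/n$. Sort the data by $X$, and let $L\approx n/2$ be the number of observations with $X\le1/2$. At the root, the gain of type $(1,-)$ at position $t$ has conditional mean
\[
\varepsilon\Big(\frac{L(n-L)}{n}\Big)^{1/2}\min\Big(\frac{\theta_t}{\theta_L},\frac{\theta_L}{\theta_t}\Big)^{1/2}.
\]
By Kolmogorov's inequality on dyadic ranges from both ends, the deviations from these means are uniformly $O_{\P}((\varepsilon\ln n)^{1/2})=o_{\P}(\varepsilon n^{1/2})$. Hence, with probability tending to one, the root split has type $(1,-)$ and gain at least $\varepsilon n^{1/2}/4$. Its position satisfies $t/n\to1/2$ in probability.

The last response in the left child equals $1$. Indeed, a zero is closer to the right-hand mean than to the left-hand mean, so moving it across would reduce the loss. Since $Y^{(L)}=0$ with probability tending to one, we get $t<L$, and the left child is null. Cutting off its last observation has gain tending to one. Both nodes have $\widehat\sigma^2=O_{\P}(\varepsilon)$, so \eqref{eq:doob} gives the two bounds.
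\end{proof}

\subsection{Proof of Theorem \ref{thm:increasing}}

\begin{proof}
The tree is $\tau$-compatible, with no forced nodes, for each of the $d$ permitted types. Lemma~\ref{lem:compatible} and a union bound give (a).

Let $\calG$ be generated by the records of the non-null nodes. It determines the first null nodes. Descendants of null nodes are null. Hence, on the event that the label $v$ lies at or below a first null node, $\calF_v$ contains the information in $\calG$. List any $r$ such labels $v_1,\dots,v_r$ in order of depth. By (a),
\[
\P(p_{v_i}\le u\mid\calG,p_{v_1},\dots,p_{v_{i-1}})\le u.
\]
By successive quantile couplings, given $\calG$, these $p$-values are stochastically no smaller than $r$ independent uniform variables.

For (b), let $V$ and $R$ be the numbers of false and other splits in $T_\alpha$, and let $K$ be its number of first null nodes. Both $K$ and $R$ are $\calG$-measurable, and $K\le R+1$. A node $r-1$ generations below a first null node is split only if $r$ null $p$-values are at most $\alpha$. Thus
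\[
\E[V\mid\calG]\le K\sum_{r\ge1}2^{r-1}\alpha^r=\frac{K\alpha}{1-2\alpha}.
\]
The proportion of false splits is at most $V/(R+1)$, which proves (b).

Now let $K$ refer to $T_\delta$. Since $|T_\delta|\ge K$, a false split in $T_{\delta/|T_\delta|}$ requires one of these $K$ nodes to have $p_v\le\delta/K$. A union bound given $\calG$ proves (c).

A subtree as in (d) is contained in $T_\delta$. If it has at least $r$ false splits, then the forest rooted at the $K$ first null nodes contains a set of $r$ labels, closed under taking parents within the forest, whose $p$-values sum to at most $\delta$. Each such set has conditional probability at most $\delta^r/r!$. To count the sets, explore the forest breadth first, examining the children of selected labels only. The $r$ selected labels occur among the first $K+2(r-1)$ examined, and their positions determine the set. This proves (d).
\end{proof}

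\subsection{Proof of Theorem \ref{thm:oracle}}

We may take $\sigma=1$. Constants $C$ depend only on $\alpha$. Put $\ell(x):=\ln\ln(16x)$, which is increasing, concave and at least $1$ for $x\ge1$.

Nodes are now integer intervals. The cuts of $B=(s,e]$ are the integers $s<t<e$. Let $\psi_{B,t}$ be the unit vector that is supported on $B$, sums to zero, is constant on $(s,t]$ and is a positive constant on $(t,e]$. Write
\[
\Gamma_{B,t}(y):=\langle y,\psi_{B,t}\rangle,\quad
\Gamma_B(y):=\max_t\Gamma_{B,t}(y),\quad
\rho(B):=\sum_{i\in B}(\mu_i-\overline\mu_B)^2.
\]
Then $\Gamma_{B,t}(Y)$ is the gain of the cut. With $\theta_t=(t-s)/(e-t)$,
\begin{align}\label{eq:gram}
\langle\psi_{B,t},\psi_{B,t'}\rangle=(\theta_t/\theta_{t'})^{1/2},\qquad t\le t'.
\end{align}
A \emph{shell} of $B$ is a set of cuts $\{t:2^i\le\theta_t<2^{i+1}\}$. There are at most $2\log_2(2|B|)$ nonempty shells. By \eqref{eq:gram}, $(\theta_t^{1/2}\Gamma_{B,t}(Z))_t$ is a Brownian motion observed at the times $\theta_t$. Hence, for $x\ge0$,
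\begin{align}\label{eq:tail}
\P\Big(\max_{t\in\text{shell}}\Gamma_{B,t}(Z)\ge x\Big)\le e^{-x^2/4},\quad
\P(\Gamma_B(Z)\ge x)\le2\log_2(2|B|)e^{-x^2/4}.
\end{align}

A node $A$ of $T_\alpha$ is split if and only if $\Gamma_A(Y)\ge q_{|A|}$, where $q_m>0$ is the $(1-\alpha)$-quantile of $\Gamma_{(0,m]}(Z)$. By \eqref{eq:tail}, both $q_m^2$ and $\E[\Gamma_{(0,m]}(Z)_+^2]$ are at most $C\ell(m)$.

We also use the one-sided Darling--Erd\H{o}s theorem for this statistic, see \cite{darling,yao,csorgo}. It states that
\[
(2\ln\ln m)^{1/2}\,\Gamma_{(0,m]}(Z)-2\ln\ln m-\tfrac12\ln\ln\ln m
\]
converges in distribution to a Gumbel law. Hence $q_m$ differs by $o(\ell(m)^{-1/2})$ from an eventually increasing sequence. It follows that $\uq_m:=\inf_{m'\ge m}q_{m'}$ satisfies\footnote{The critical value $u_\varepsilon$ in \cite{engler} is likewise asymptotic to $2\ln\ln n$, as its defining formula shows, and not $o(\ln\ln n)$ as stated in Proposition 2 there. That proposition is not used here.}
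\begin{align}\label{eq:DE}
\uq_m^2\sim2\ell(m),\qquad\P\big(\Gamma_{(0,m]}(Z)\ge\uq_m-2/\ell(m)\big)\to\alpha.
\end{align}

For a fixed interval $J$, call the nonempty sets $A\cap J$, with $A$ a node of $T_\alpha$, the \emph{cells} of $J$. They form a binary tree with root $J$. A cell $B$ is split at its cut $t$ when a node $A$ with $A\cap J=B$ is split at $t$. In that case put $\gamma_B:=\Gamma_{B,t}(Y)$. The vectors $\psi_{B,t}$ of the split cells are orthonormal.

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Apply Lemma~\ref{lem:gauss} with $B=A$ a null node. On the event $E$ of that lemma, the variables generating $\calF_v$ agree with $\calH$-measurable ones, and $\Gamma_A(Y)=\Gamma_A(Z)$. This gives Theorem~\ref{thm:increasing}(a). Its other parts were deduced from (a) alone.

Let $\nu$ be nondecreasing and constant on each interval of a partition $J_1,\dots,J_k$. Put $\rho=\|\mu-\nu\|^2$, $\Lambda=k\ell(n/k)$ and $W=Y-\nu$. Let $Q$ be the projection onto the vectors that are constant on each intersection of a leaf of $T_\alpha$ with some $J_i$. Then
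\[
\|QW\|^2=\sum_{i=1}^k\Big(|J_i|\,\overline W_{J_i}^2+\sum_{\text{split cells $B$ of $J_i$}}\gamma_B^2\Big).
\]
By concavity, $\sum_i\ell(|J_i|)\le\Lambda$. Lemma~\ref{lem:local} therefore gives
\begin{align}\label{eq:variance}
\E\|QW\|^2+\E|T_\alpha|\le C(\rho+\Lambda).
\end{align}

Let $P$ be the projection onto the vectors that are constant on the leaves of a subtree of $T_\alpha$, and put $g=\nu-P\nu$. On a leaf $A$, the restriction of $g$ is $g_A=\sum_ta_t\psi_{A,t}$ with $a_t>0$. The sum is over the $k_A$ jumps of $\nu$ that are cuts of $A$. By \eqref{eq:gram}, all inner products of these vectors are positive, and those within a shell are at least $2^{-1/2}$. The Cauchy--Schwarz inequality over the occupied shells gives
\[
\Big(\sum_ta_t\Big)^2\le C\min\big(k_A,\ln(2|A|)\big)\|g_A\|^2.
\]
Consequently $\langle g,Y\rangle\le\|g\|D^{1/2}$, where
\[
D:=C\sum_{A:k_A\ge1}\min\big(k_A,\ln(2|A|)\big)\Gamma_A(Y)_+^2.
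\]
Since $Qg=g$ and $\|g\|^2=\langle g,\nu\rangle=\langle g,Y\rangle-\langle g,W\rangle$, we have $\|g\|\le D^{1/2}+\|QW\|$. Thus
\begin{align}\label{eq:decomp}
\|PY-\nu\|^2=\|g\|^2+\|PW\|^2\le2D+3\|QW\|^2.
\end{align}

For (a), take the subtree to be $T_\alpha$, so that $\Gamma_A(Y)_+^2\le C\ell(|A|)$ on every leaf. For $1\le r\le m$,
\[
\min(r,\ln(2m))\,\ell(m)\le Cr\,\ell(m/r).
\]
Indeed, if $r\le m^{1/2}$ then $\ell(m)\le2\ell(m/r)$, and otherwise $\ln(2m)\ell(m)\le Cr$. Jensen's inequality, and the fact that $x\ell(n/x)$ increases on $[1,n]$, now give $D\le C\Lambda$. Combining this with \eqref{eq:variance} and \eqref{eq:decomp} proves (a).

For (b), let $D$ refer to $T_{\alpha/|T_\alpha|}$. Refining a tree decreases $\|g\|$, so the final bound in \eqref{eq:decomp} also holds for $T$. The leaves of $T_{\alpha/|T_\alpha|}$ have $p$-values above $\alpha/|T_\alpha|$. By \eqref{eq:tail}, $D\le Ck\ln(|T_\alpha|\ln(16n))$. By \eqref{eq:variance} and $k\le\Lambda$,
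\[
k\,\E\ln|T_\alpha|\le k\ln\big(C(\rho+\Lambda)\big)\le k\ln(C\Lambda)+\rho.
\]
Since $\Lambda\le k\ln\ln(16n)$, part (b) follows.
\end{proof}

\begin{lemma}\label{lem:gauss}
Fix intervals $B\subseteq A$ and a path from the root to $A$. Let $E$ be the event that this path occurs in $T_\alpha$, or the event that it occurs in the full tree. Let $\calH$ be generated by the responses outside $B$ and the sum of those in $B$. If $h\ge0$ is a nondecreasing function of $(\Gamma_{B,t}(Z))_t$, possibly depending on $\calH$, then
\[
\E[h\one_E\mid\calH]\le\E[h\mid\calH]\,\P(E\mid\calH).
\]
\end{lemma}

\begin{proof}
The vector $(\Gamma_{B,t}(Z))_t$ is independent of $\calH$. Let $t$ be a cut of an ancestor of $A$. If $t$ is not a cut of $B$, its gain is $\calH$-measurable. This includes the cuts on the path. If $t$ is a cut of $B$, its gain is an $\calH$-measurable variable plus a positive multiple of $\Gamma_{B,t}(Z)$. Hence $\one_E$ is a nonincreasing function of the vector.

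By \eqref{eq:gram}, the covariances of this normal vector are nonnegative. Pitt's theorem \cite{pitt} states that nondecreasing functions of such a vector are nonnegatively correlated, and the claim follows.
\end{proof}

A cell may be part of a node that extends outside $J$, and the responses out there may help to split it. We need notation for this contribution. For a cell $B=(s,r]\ne J$, let $A(B)$ be the largest node whose intersection with $J$ is $B$. An endpoint of $B$ that is interior to $J$ is also an endpoint of $A(B)$. Hence $A(B)$ extends beyond $B$ on at most one side. We describe the case $A=A(B)=(s,e]$ with $e\ge r$. The other case follows by reversing the order and the sign of the data.

If $e>r$, a direct calculation gives, for each cut $t$ of $B$,
\begin{align}\label{eq:rotation}
\begin{split}
\psi_{A,t}&=\cos\varphi_t\,\psi_{A,r}+\sin\varphi_t\,\psi_{B,t},\\
\psi_{(t,e],r}&=\sin\varphi_t\,\psi_{A,r}-\cos\varphi_t\,\psi_{B,t},
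\end{split}
\end{align}
where $\varphi_t\in(0,\pi/2)$ is given by
\begin{align}\label{eq:angle}
\cot^2\varphi_t=\frac{e-r}{e-s}\cdot\frac{t-s}{r-t}.
\end{align}
Put $b_B:=\Gamma_{A,r}(Y)_+$. If $e=r$, put $b_B:=0$ and $\varphi_t:=\pi/2$. In both cases let $\beta_B(t):=b_B\cos\varphi_t$. With $\ell=\ell(|B|)$, call the cut $t$ \emph{weak} if
\begin{align}\label{eq:weak}
\Gamma_{B,t}(\mu)^2\le\frac{\ell}{16},\qquad
\beta_B(t)^2\le\frac{\ell}{16},\qquad
\min\big\{\rho((s,t]),\rho((t,r])\big\}\le\ell^2.
\end{align}

\begin{lemma}\label{lem:local}
Fix an interval $J$, and let $N:=\sum_B\ell(|B|)$, summed over all cells of $J$. Then
\[
\E N+\E\sum_{B\text{ split}}\gamma_B^2\le C\big(\rho(J)+\ell(|J|)\big).
\]
\end{lemma}

\begin{proof}
Write $R=\rho(J)+\ell(|J|)$. By Lemma~\ref{lem:geometry}(a), $\gamma_B\ge0$. Therefore $\gamma_B^2\le2\Gamma_{B,t}(\mu)^2+2\Gamma_B(Z)_+^2$. Bound the first terms by Bessel's inequality. For the second terms, use Lemma~\ref{lem:gauss}, summed over the possible paths to $A(B)$. This gives
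\begin{align}\label{eq:gamma}
\E\sum_{B\text{ split}}\gamma_B^2\le2\rho(J)+C\,\E N,\qquad
\E\sum_{B\text{ split, depth }1}\gamma_B^2\le CR,
\end{align}
where depth refers to the tree of cells. It remains to bound $\E N$.

Give a cell $B$ the weight $\ell(|B|)$. The cells of depth at most one have total weight at most $3\ell(|J|)$. We next bound the total weight of the deeper cells that are split at a cut violating \eqref{eq:weak}.

For the first condition in \eqref{eq:weak}, Bessel's inequality gives the bound $16\rho(J)$.

For the second condition, $b_B=0$ unless $B$ shares an endpoint with $J$. Let $B_1,B_2,\dots$ be the cells of depths $1,2,\dots$ at one end of $J$, and let $t_i$ be their split points. By Lemma~\ref{lem:geometry}(c),
\[
\sum_{i\ge2}\beta_{B_i}(t_i)^2\le\sum_{i\ge2}\big(b_{B_i}^2-b_{B_{i+1}}^2\big)\le b_{B_2}^2\le\gamma_{B_1}^2.
\]
By \eqref{eq:gamma}, the expected total weight is at most $CR$.

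For the third condition, fix $x\ge1$, and suppose that $M$ of the violating cells have weight at least $x$. Among their $2M$ children, at least $M$ contain none of these cells. Such children are disjoint, and each has $\rho>x^2$. Since $\rho$ is superadditive, $M\le\rho(J)/x^2$. The total weight is therefore at most $\rho(J)(1+\int_1^\infty x^{-2}dx)=2\rho(J)$.

Fix $\alpha'\in(\alpha,1/2)$. Lemmas~\ref{lem:geometry}(b), \ref{lem:weak} and \ref{lem:gauss} give an $m_0$, depending only on $\alpha$ and $\alpha'$, with the following property. Given the path to $A(B)$, a cell $B\ne J$ with $|B|\ge m_0$ is split at a weak cut with probability at most $\alpha'$. Here we use that $b_B$, and hence the set of weak cuts, is $\calH$-measurable.

Let $N_0$ be the total weight of the cells of size at least $m_0$. Each of them, except $J$, is one of the two children of a split cell of at least the same size. Hence
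\[
\E N_0\le CR+2\alpha'\,\E N_0,
\]
and so $\E N_0\le CR$. Every smaller cell lies in a maximal cell of size less than $m_0$. That cell is $J$ or a child of a cell counted in $N_0$, and it contains fewer than $2m_0$ cells. Thus $N\le C(N_0+1)$.
\end{proof}

\begin{lemma}\label{lem:geometry}
Let the cell $B$ be split at $t$.
\begin{enumerate}[(a)]
\item $\gamma_B\ge0$.
\item If $B\ne J$, then $\beta_B(t)+\gamma_B\sin\varphi_t\ge\uq_{|B|}$.
\item If $B\ne J$, each child $B'$ of $B$ satisfies $b_{B'}\le\min(\gamma_B,\,b_B\sin\varphi_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a node $(s,e]$ of $T_\alpha$ is split at $z$, with gain $G>0$. Its centred partial sums lie above the convex function $i\mapsto-G((i-s)(e-i)/(e-s))^{1/2}$ and touch it at $z$. Comparing with the tangent at $z$ gives
\begin{align}\label{eq:knot}
\overline Y_{(i,z]}\le\overline Y_{(z,j]},\qquad s\le i<z<j\le e.
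\end{align}
This proves (a). (Optimal monotone partitions have a similar property, see \cite{gao}.) For $s\le i<j<z$, \eqref{eq:knot} also gives $\overline Y_{(j,z]}\le\overline Y_{(j,e]}$. The size factor in the gain increases with the length of the right-hand part. By induction, for every descendant $(s,e']$ of $(s,e]$ in $T_\alpha$,
\begin{align}\label{eq:shrink}
\Gamma_{(i,e'],j}(Y)_+\le\Gamma_{(i,e],j}(Y)_+,\qquad s\le i<j<e'.
\end{align}

Now let $B=(s,r]$ and $A=A(B)=(s,e]$. The node that is split at $t$ is $A'=(s,e']$ for some $r\le e'\le e$. By \eqref{eq:shrink} and \eqref{eq:rotation},
\[
\uq_{|B|}\le\Gamma_{A',t}(Y)\le\Gamma_{A,t}(Y)\le\beta_B(t)+\gamma_B\sin\varphi_t,
\]
which is (b).

In (c), $b_{B'}=0$ unless $B'=(t,r]$ and $e'>r$. In that case $A(B')=(t,e']$. By \eqref{eq:shrink}, \eqref{eq:rotation} and (a),
\[
b_{B'}=\Gamma_{(t,e'],r}(Y)_+\le\Gamma_{(t,e],r}(Y)_+\le b_B\sin\varphi_t.
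\]
Finally apply \eqref{eq:rotation} to $A'$, with angle $\varphi'$, and put $x=\Gamma_{A',r}(Y)$. Since the cut $t$ beats the cut $r$, we have $x(1-\cos\varphi')\le\gamma_B\sin\varphi'$. Equivalently, $x\sin\varphi'\le\gamma_B(1+\cos\varphi')$. Therefore
\[
\Gamma_{(t,e'],r}(Y)=x\sin\varphi'-\gamma_B\cos\varphi'\le\gamma_B.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weak}
Regard $B$, $A(B)$ and $b_B$ as fixed. As $m=|B|\to\infty$, uniformly in these and in $\mu$,
\[
\P\Big(\beta_B(t)+\Gamma_{B,t}(\mu+Z)\sin\varphi_t\ge\uq_m\text{ for some weak }t\Big)\le\alpha+o(1).
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell(m)$. By \eqref{eq:DE} we may assume that $\uq_m\ge\ell^{1/2}$. The inequality at $t$ is equivalent to $\Gamma_{B,t}(Z)\ge x_t$, where
\[
x_t:=\frac{\uq_m-\beta_B(t)}{\sin\varphi_t}-\Gamma_{B,t}(\mu).
\]
Every weak cut has $x_t\ge\ell^{1/2}/2$. It has $x_t\ge\uq_m-2/\ell$ if $\sin\varphi_t\le1/2$, and also if both $\beta_B(t)$ and $\Gamma_{B,t}(\mu)$ are at most $1/\ell$. By \eqref{eq:DE}, these cuts together contribute at most $\alpha+o(1)$. We show that the remaining weak cuts lie in $O(\ell^4)$ shells. By \eqref{eq:tail}, they then contribute $O(\ell^4e^{-\ell/16})=o(1)$.

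If $t$ is weak, $\sin\varphi_t>1/2$ and $\beta_B(t)>1/\ell$, then $1/\ell<b_B\cot\varphi_t<\ell^{1/2}/2$. By \eqref{eq:angle}, this confines $t$ to $O(\ln\ell)$ shells.

Next consider the weak cuts with $\Gamma_{B,t}(\mu)>1/\ell$ and $\rho((s,t])\le\ell^2$. Choose one from each shell that contains any. Let $M$ be their number and $t^*$ the largest. All chosen vectors $\psi_{B,t}$ lie in the span of $\psi_{B,t^*}$ and the zero-sum vectors supported on $(s,t^*]$. The projection of $\mu$ onto this space has squared norm
\[
\Gamma_{B,t^*}(\mu)^2+\rho((s,t^*])\le2\ell^2.
\]
By \eqref{eq:gram}, the entries of the Gram matrix of the chosen vectors decay geometrically away from the diagonal, so its operator norm is bounded by an absolute constant. Hence $M\ell^{-2}\le C\ell^2$. The weak cuts with $\rho((t,r])\le\ell^2$ are treated in the same way.
\end{proof}

\end{document}
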